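\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\def\H{\mathcal{H}}
\def\T{\mathfrak{T}}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\shs}{\hspace{1pt}}
\newcounter{lemma} \newcounter{theorem} \newcounter{remark}
\newenvironment{lemma}{\par\refstepcounter{lemma}\textbf{Lemma \thelemma.}\ }{\par}
\newenvironment{theorem}{\par\refstepcounter{theorem}\textbf{Theorem \thetheorem.}\ }{\par}
\newenvironment{remark}{\par\refstepcounter{remark}\textbf{Remark \theremark.}\ }{\par}

\begin{document}

\title{A short proof of the monotonicity of discontinuity jumps of the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discontinuity jump of the quantum relative entropy at a point where it is finite is expressed
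as a limit of rescaled relative entropies of mixtures. This gives a short proof of Shirokov's theorem
that quantum operations cannot increase such jumps.
\end{abstract}

\section{Introduction}

Two classical facts underlie the use of the quantum relative entropy $D(\rho\|\shs\sigma)$ of positive trace class
operators in infinite dimensions. The first is the monotonicity property
\begin{equation}\label{mon}
D(\Phi(\rho)\|\shs\Phi(\sigma))\leq D(\rho\|\shs\sigma),
\end{equation}
where $\Phi$ is any quantum operation \cite{L-75}. The second is the joint lower semicontinuity
\begin{equation}\label{lsc}
\liminf_{n\to+\infty}D(\rho_n\|\shs\sigma_n)\geq D(\rho_0\|\shs\sigma_0),
\end{equation}
where $\rho_n\to\rho_0$ and $\sigma_n\to\sigma_0$ in the trace norm \cite{L-74,O&P,W}.
When $D(\rho_0\|\shs\sigma_0)<+\infty$, the failure of continuity along these sequences is measured by the jump
\begin{equation}\label{dj}
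\djn(\{D(\rho_n\|\shs\sigma_n)\})\doteq\limsup_{n\to+\infty}D(\rho_n\|\shs\sigma_n)-D(\rho_0\|\shs\sigma_0)\in[0,+\infty].
\end{equation}

Shirokov showed in \cite{REC} that a zero jump remains zero after a quantum operation is applied, and then
in \cite{NMP} that no jump can grow. The proof in \cite{NMP} combines the Stinespring representation, a double sequence
of finite rank projectors adapted to $\{\Phi(\sigma_n)\}$, a version of Dini's lemma and a dominated convergence
theorem from \cite{DTL}. In \cite{LSD} the result is deduced from the lower semicontinuity of the difference between the two sides of
(\ref{mon}), which is proved with the same dilation, projectors and convergence theorem.
One could also apply Fatou's lemma to Frenkel's integral formula \cite{F} (see \cite{Y&G} for a recent short derivation),
at the price of establishing that formula and extending it to infinite dimensions \cite{J}.\smallskip

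In this article we avoid all these tools by showing that, for $D(\rho_0\|\shs\sigma_0)<+\infty$,
\begin{equation}\label{key}
\djn(\{D(\rho_n\|\shs\sigma_n)\})=\lim_{p\to0^+}\,\limsup_{n\to+\infty}\,\frac{1}{p}\,D(p\rho_n+(1-p)\sigma_n\|\shs\sigma_n).
\end{equation}
Since linear maps preserve mixtures, the monotonicity of the right hand side is immediate from (\ref{mon}).
The only results on the relative entropy that the proof takes from the literature are (\ref{mon}) and (\ref{lsc}).\smallskip

Formula (\ref{key}) comes from approximating $D(\rho\|\shs\sigma)$ by $1/p$ times the Holevo quantity of the ensemble
$\{\rho,\sigma\}$ with probabilities $\{p,1-p\}$. This approximation goes back to Lindblad \cite{L-73} (see also \cite{W}).
Together with Donald's identity \cite{Donald}, it is familiar from the theory of capacity per unit cost \cite{S&W,DPW}.
Donald's identity and the continuity of the Holevo quantity of two equiprobable operators are also used in \cite{NMP},
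where they remove a pinching at the last step. Our observation is that, when these two facts are applied to the pair $(\rho,\sigma)$ itself
with a small weight $p$, no truncation or dilation is needed.

\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable. We write $\T(\H)$ for the space of trace class operators on $\H$, $\T_+(\H)$ for its positive cone
and $I$ for the unit operator. Convergence and continuity on $\T_+(\H)$ refer to the trace norm. A \emph{quantum operation} is a linear map
$\Phi:\T(\H_A)\to\T(\H_B)$ that is completely positive and does not increase the trace of positive operators. Such a map is continuous.
For $p\in(0,1)$ we put $\bar p=1-p$.

\subsection{Lindblad's extension of the relative entropy and its regularization}

Let $\rho=\sum_i\lambda_i|\varphi_i\rangle\langle\varphi_i|$ and $\sigma=\sum_j\mu_j|\psi_j\rangle\langle\psi_j|$ be operators in $\T_+(\H)$,
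where $\{\varphi_i\}$ and $\{\psi_j\}$ are orthonormal bases, and let $c_{ij}=|\langle\varphi_i|\psi_j\rangle|^2$.
Following Lindblad \cite{L-74}, we set
\begin{equation}\label{def}
\begin{aligned}
D(\rho\|\shs\sigma)&=\sum_i\langle\varphi_i|\,\rho\ln\rho-\rho\ln\sigma\,|\varphi_i\rangle+\Tr(\sigma-\rho)\\
&=\sum_{i,j}c_{ij}\lambda_i\ln\frac{\lambda_i}{\mu_j}+\Tr(\sigma-\rho).
\end{aligned}
\end{equation}
Double sums run over the pairs with $c_{ij}\lambda_i>0$, and $\ln(\lambda_i/0)=+\infty$. In particular, $D(\rho\|\shs\sigma)=+\infty$ unless
$\supp\shs\rho\subseteq\supp\shs\sigma$. Since $\lambda\ln(\lambda/\mu)\geq\lambda-\mu$, the negative terms of the double sum add up to at least $-\Tr\shs\sigma$,
and $D(\rho\|\shs\sigma)\in[0,+\infty]$. Directly from (\ref{def}),
\begin{equation}\label{scale}
D(\rho\|\shs c\sigma)=D(\rho\|\shs\sigma)-\Tr\rho\,\ln c+(c-1)\Tr\shs\sigma,\qquad c>0.
\end{equation}

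For $s>0$ consider the usual regularization
\begin{equation}\label{Ds}
\begin{aligned}
D_s(\rho\|\shs\sigma)&\doteq\Tr\rho\shs[\shs\ln(\rho+sI)-\ln(\sigma+sI)]+\Tr(\sigma-\rho)\\
&=\sum_{i,j}c_{ij}\lambda_i\ln\frac{\lambda_i+s}{\mu_j+s}+\Tr(\sigma-\rho).
\end{aligned}
\end{equation}
The operator $\ln(\rho+sI)$ is bounded and depends continuously on $\rho$ in the operator norm, so $D_s$ is finite and continuous
on $\T_+(\H)\times\T_+(\H)$. As $s$ decreases to $0$, each term of the double sum in (\ref{Ds}) keeps its sign and its modulus does not decrease.
The monotone convergence theorem, applied to the positive and the negative terms separately, gives
\begin{equation}\label{lim}
\lim_{s\to0^+}D_s(\rho\|\shs\sigma)=D(\rho\|\shs\sigma).
\end{equation}

We need the following case of Donald's identity \cite{Donald}: for $\rho,\sigma\in\T_+(\H)$ and $p\in(0,1)$,
\begin{equation}\label{Donald}
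pD(\rho\|\shs\sigma)=pD(\rho\|\shs\omega_p)+\bar pD(\sigma\|\shs\omega_p)+D(\omega_p\|\shs\sigma),\qquad \omega_p\doteq p\rho+\bar p\sigma.
\end{equation}
To verify it, replace $D$ by $D_s$ and use the first line of (\ref{Ds}). On the right the terms containing $\ln(\omega_p+sI)$ cancel,
and what remains is $pD_s(\rho\|\shs\sigma)$. Now let $s\to0^+$; all four limits lie in $[0,+\infty]$.

\section{The main result}

We prove Theorem 1 of \cite{NMP} under its original hypotheses, together with formula (\ref{key}).\smallskip

\begin{theorem}\label{main} \emph{Suppose that $\rho_n\to\rho_0$ and $\sigma_n\to\sigma_0$ in $\,\T_+(\H_A)$ and that
$D(\rho_0\|\shs\sigma_0)<+\infty$. Then formula (\ref{key}) holds, and every quantum operation $\Phi:\T(\H_A)\to\T(\H_B)$ satisfies}
\begin{equation}\label{ineq}
\begin{aligned}
\limsup_{n\to+\infty}D(\Phi(\rho_n)\|\shs\Phi(\sigma_n))&-D(\Phi(\rho_0)\|\shs\Phi(\sigma_0))\\
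&\leq\limsup_{n\to+\infty}D(\rho_n\|\shs\sigma_n)-D(\rho_0\|\shs\sigma_0).
\end{aligned}
\end{equation}
\emph{The value $+\infty$ is allowed in (\ref{key}) and (\ref{ineq}).}
\end{theorem}\smallskip

\emph{Proof.} Dividing (\ref{Donald}) by $p$, we get $D(\rho\|\shs\sigma)=F_p(\rho,\sigma)+R_p(\rho,\sigma)$, where
$$
F_p(\rho,\sigma)\doteq D(\rho\|\shs\omega_p)+\frac{\bar p}{p}\,D(\sigma\|\shs\omega_p),\qquad
R_p(\rho,\sigma)\doteq\frac{1}{p}\,D(\omega_p\|\shs\sigma).
$$
Since $\rho\leq\omega_p/p$ and $\sigma\leq\omega_p/\bar p$, Lemma \ref{cont} below shows that $F_p$ is finite and continuous on
$\T_+(\H_A)\times\T_+(\H_A)$. Therefore
\begin{equation}\label{fixed-p}
\limsup_{n\to+\infty}R_p(\rho_n,\sigma_n)=\limsup_{n\to+\infty}D(\rho_n\|\shs\sigma_n)-F_p(\rho_0,\sigma_0).
\end{equation}
By nonnegativity of $D$ we have $D(\rho\|\shs\omega_p)\leq F_p(\rho,\sigma)\leq D(\rho\|\shs\sigma)$. Since $\omega_p\to\sigma$ as $p\to0^+$,
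the lower semicontinuity (\ref{lsc}) yields
\begin{equation}\label{F-lim}
\lim_{p\to0^+}F_p(\rho,\sigma)=D(\rho\|\shs\sigma)\qquad\forall\rho,\sigma\in\T_+(\H_A).
\end{equation}
Letting $p\to0^+$ in (\ref{fixed-p}) we obtain (\ref{key}).

Formula (\ref{key}) applies also to the sequences $\Phi(\rho_n)\to\Phi(\rho_0)$ and $\Phi(\sigma_n)\to\Phi(\sigma_0)$, because
$D(\Phi(\rho_0)\|\shs\Phi(\sigma_0))$ is finite by (\ref{mon}). The linearity of $\Phi$ and (\ref{mon}) give
\begin{equation}\label{R-mon}
R_p(\Phi(\rho),\Phi(\sigma))=\frac{1}{p}\,D(\Phi(\omega_p)\|\shs\Phi(\sigma))\leq R_p(\rho,\sigma).
\end{equation}
Put $(\rho,\sigma)=(\rho_n,\sigma_n)$ here, take the upper limit in $n$ and let $p\to0^+$. By (\ref{key}) the result is (\ref{ineq}). $\Box$\medskip

The lemma used above also follows from Proposition 2 in \cite{DTL}. We give an independent proof.\smallskip

\begin{lemma}\label{cont} \emph{For each $c>0$ the relative entropy is finite and continuous on the set of pairs
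$(\rho,\sigma)$ in $\,\T_+(\H)\times\T_+(\H)$ such that $\rho\leq c\sigma$.}
\end{lemma}\smallskip

\emph{Proof.} By (\ref{scale}) we may take $c=1$. Inversion reverses the order of positive invertible operators, so for $\rho\leq\sigma$
$$
\frac{d}{ds}D_s(\rho\|\shs\sigma)=\Tr\rho\shs[(\rho+sI)^{-1}-(\sigma+sI)^{-1}]\geq0,\qquad s>0.
$$
Hence, by (\ref{lim}), $D=\inf_{s>0}D_s$ on the set in question. As a nonnegative infimum of finite continuous functions, $D$ is finite and upper
semicontinuous there. It is lower semicontinuous by (\ref{lsc}). $\Box$\medskip

\begin{remark} The proof uses only the linearity, positivity and continuity of $\Phi$ and inequality (\ref{mon}). So Theorem \ref{main} holds for
\emph{every positive trace-non-increasing linear map} $\Phi$. Indeed, (\ref{mon}) is proved in \cite{MH&R} for positive trace-preserving linear maps.
To get it for $\Phi$, apply this result to the map $\rho\mapsto\Phi(\rho)\oplus(\Tr\rho-\Tr\shs\Phi(\rho))$ into $\T(\H_B\oplus\mathbb{C})$ and drop
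the nonnegative contribution of the second summand.
\end{remark}\smallskip

\begin{remark} The same decomposition gives Theorem 1 of \cite{LSD}. If $D(\Phi(\rho)\|\shs\Phi(\sigma))$ is finite, then
(\ref{F-lim}) and (\ref{R-mon}) show that
$$
D(\rho\|\shs\sigma)-D(\Phi(\rho)\|\shs\Phi(\sigma))=\sup_{0<p<1}\left[F_p(\rho,\sigma)-F_p(\Phi(\rho),\Phi(\sigma))\right].
$$
The expression in brackets is continuous in $(\rho,\sigma,\Phi)$ when quantum operations carry the topology of strong (pointwise trace norm) convergence.
So the left hand side is lower semicontinuous on the set of triples with $D(\Phi(\rho)\|\shs\Phi(\sigma))<+\infty$.
\end{remark}

\end{document}
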